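# SHORT PROOFS FOR A DIFFERENTIABLE EXACT PENALTY METHOD FOR NONDEGENERATE SECOND-ORDER CONE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the main results of Fukuda, Silva, and Fukushima on a differentiable exact penalty function for nonlinear second-order cone programs with nondegenerate feasible points. One least squares comparison shows that, for large penalty parameters and locally away from infeasible stationary points of the feasibility measure, stationary points of the penalty function are KKT points. One completed square shows that, under the strong second-order sufficient condition, the Newton matrices at a KKT point are positive definite for large parameters. No formula for the projection onto the cone or for its generalized Jacobian is used. We deduce superlinear convergence when the final parameter is large enough, and global convergence when the iterates are bounded and full steps must give sufficient decrease. Examples show that the conditions on the parameter and on the decrease cannot be dropped.

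**Key words.** nonlinear second-order cone program, exact penalty function, Jordan product, generalized Newton method

**AMS subject classifications.** 49M15, 65K05, 90C30

## 1. Introduction

This paper concerns the *nonlinear second-order cone program*

$$\text{(SOCP)}\qquad \min\ f(x)\quad\text{subject to}\quad g(x)\in\mathcal K,\quad h(x)=0 .$$

The data $f\colon\mathbb R^n\to\mathbb R$, $g\colon\mathbb R^n\to\mathbb R^m$, and $h\colon\mathbb R^n\to\mathbb R^p$ are of class $C^2$, and $\mathcal K\doteq\mathcal K_1\times\dots\times\mathcal K_r$, where $\mathcal K_i\doteq\{(a_0,\bar a)\in\mathbb R\times\mathbb R^{m_i-1}: a_0\ge\|\bar a\|\}$.

In nonlinear programming, a differentiable exact penalty function can be obtained by substituting a multiplier estimate into the augmented Lagrangian. This approach goes back to Fletcher [9], Glad and Polak [13], Di Pillo and Grippo [6], and Lucidi [15]. Fukuda, Silva, and Fukushima [11] carried it over to (SOCP). Assuming that all feasible points are nondegenerate, they established two main theorems about their penalty function $w_c$.

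- *Exactness* [11, Theorem 4.4]. If stationary points of $w_{c_k}$ converge while $c_k\to\infty$, then they are eventually KKT points, unless the limit is an infeasible stationary point of a feasibility measure.
- *Positive definiteness* [11, Theorem 5.7]. At a KKT point satisfying the strong second-order sufficient condition, the B-subdifferential of $\nabla w_c$ consists of positive definite matrices when $c$ is large.

Their convergence results for a generalized Newton method [11, Theorems 6.4 and 6.6] rest on these two theorems.

In [11], the first theorem is proved by rearranging the normal equations of the multiplier estimate and bounding the singular values of a perturbed matrix. The second uses a six-case formula for the B-subdifferential of the projection onto $\mathcal K_i$, followed by a long asymptotic computation. Later, Dolgopolik [7] studied the global exactness of a modification of $w_c$ through a localization principle, and Fukuda and Lourenço [10] treated a related function for semidefinite programs. For the ordinary augmented Lagrangian, positive definiteness has been derived from explicit generalized Jacobians [14, 18], and from second subderivatives and quadratic bundles [16, 19].

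Here, both theorems are obtained from the complementarity identity $P(z)\circ(P(z)-z)=0$ for the projection $P$. For exactness, we insert the first-order multiplier update as a trial point in the least squares problem, and the identity bounds its residual (Theorem 4.1). For positive definiteness, we differentiate the identity, complete a square, and apply the Finsler–Debreu lemma to a single quadratic form (Theorem 5.4). Strict complementarity is not assumed, and no result of [11] is invoked.

Several ingredients are known. The identity itself is used in [11], where an estimate like (4.1) is implicit. Differentiating Jordan product equations is common in interior point and smoothing methods [1, 12]. Inequalities like that of Lemma 5.3 are due to Sun [17] for the semidefinite cone; see Wang and Zhang [20] for second-order cones. Our argument for accepting the unit step follows an idea of Facchinei [8]. The contribution of this paper is the shorter route to the theorems.

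Our statements make three conditions explicit. Section 7 shows that the corresponding assertions are false without them.

1. Statements about the subdifferential of $\nabla w_c$ assume locally Lipschitz Hessians of the data. At this point, [11, Proposition 5.4] uses third derivatives. All our other statements need only $C^2$ data.
2. Superlinear convergence requires the final penalty parameter to be large enough. This is implicit in the proof of [11, Theorem 6.6].
3. For global convergence, a full Newton step must give sufficient decrease, whereas [11, Algorithm 6.5] accepts any decrease.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $JH$ for the Jacobian of a mapping $H$. If $H$ is locally Lipschitz, then $\partial_BH(x)$ is the set of limits of its Jacobians at points tending to $x$, and $\partial H(x)$ is the convex hull of that set.

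Section 2 collects the tools, and section 3 defines $w_c$. The two main theorems are proved in sections 4 and 5. Section 6 derives the convergence results, and section 7 contains the examples.

## 2. Preliminaries

For $a=(a_0,\bar a)$ and $b=(b_0,\bar b)$ in $\mathbb R^{m_i}$, let

$$a\circ b\doteq\big(\langle a,b\rangle,\ a_0\bar b+b_0\bar a\big),\qquad Qa\doteq(a_0,-\bar a).$$

The *Jordan product* $\circ$ is bilinear and commutative, the linear map $b\mapsto a\circ b$ is symmetric, and $\|a\circ b\|\le2\|a\|\|b\|$.

**Lemma 2.1.** *Let $a\in\mathcal K_i$ and $b\in\mathbb R^{m_i}$.*

(a) *If $b\in\mathcal K_i$ and $\langle a,b\rangle=0$, then $a\circ b=0$.*

(b) *If $a\ne0$ and $a\circ b=0$, then $b=(b_0/a_0)Qa$. If, moreover, $a\in\operatorname{int}\mathcal K_i$, then $b=0$.*

*Proof.* (a) We have $\|a_0\bar b+b_0\bar a\|^2\le 2a_0^2b_0^2+2a_0b_0\langle\bar a,\bar b\rangle=2a_0b_0\langle a,b\rangle=0$.

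(b) The formula restates $a_0\bar b+b_0\bar a=0$. It gives $0=\langle a,b\rangle=(b_0/a_0)(a_0^2-\|\bar a\|^2)$, so $b_0=0$ when $a$ is interior. ∎

To treat all constraints together, we put

$$G\doteq(g,-h),\qquad D\doteq\mathcal K\times\mathbb R^p,\qquad D^*=\mathcal K\times\{0\}.$$

Then $D^*$ is the dual cone of $D$, and $x$ is feasible if and only if $G(x)\in D^*$. We write vectors of $\mathbb R^{m+p}$ as $a=(a_1,\dots,a_r,a_h)$ and set $a\circ b\doteq(a_1\circ b_1,\dots,a_r\circ b_r,0)$.

Let $P$ be the projection onto $D$. As for any closed convex cone, $P$ is positively homogeneous and nonexpansive, it is the gradient of $\frac12\|P(\cdot)\|^2$, and

$$v=P(z)\iff v\in D,\quad v-z\in D^*,\quad\langle v,v-z\rangle=0. \tag{2.1}$$

In particular, $P(-a)=0$ if and only if $a\in D^*$. In (2.1), the inner products of the blocks are nonnegative, so they all vanish. Lemma 2.1(a) therefore gives

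$$P(z)\circ\big(P(z)-z\big)=0\qquad\text{for all }z. \tag{2.2}$$

**Lemma 2.2.** *Let $R\in\partial P(z)$, $s\in\mathbb R^{m+p}$, and $q\doteq Rs$. Then*

$$q_h=s_h,\qquad \|q_i\|^2\le\langle q_i,s_i\rangle\quad(i=1,\dots,r),\qquad (P(z)-z)\circ q=P(z)\circ(s-q).$$

*Proof.* Suppose first that $P$ is differentiable at $z$ and $R=JP(z)$. The first relation holds because $P$ is the identity on the last block. The second follows from the projection inequality $\|P_{\mathcal K_i}(a)-P_{\mathcal K_i}(b)\|^2\le\langle P_{\mathcal K_i}(a)-P_{\mathcal K_i}(b),a-b\rangle$. The third is the derivative of (2.2) along $s$. All three conditions are closed in $(z,R)$ and convex in $R$, so they extend to $\partial P(z)$. ∎

The next result is the classical lemma of Finsler and Debreu [5].

**Lemma 2.3.** *Let $\Theta$ be a quadratic form and $T$ a linear map on a Euclidean space. If $\Theta$ is positive definite on $\ker T$, then $\Theta+c\|T(\cdot)\|^2$ is positive definite for all large $c$.*

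*Proof.* The compact sets $\{\xi:\|\xi\|=1,\ \Theta(\xi)+c\|T\xi\|^2\le0\}$ decrease with $c$ and have empty intersection. Hence one of them is empty. ∎

We also use two standard facts of nonsmooth analysis. First, generalized Jacobians of locally Lipschitz mappings are locally bounded, have closed graph, and obey Clarke's chain rule [4, section 2.6]:

$$\partial[\Psi(H(\cdot))](x)\,d\subseteq\operatorname{conv}\big\{\partial\Psi(H(x))\,\partial H(x)\,d\big\}. \tag{2.3}$$

Second, $P$ is strongly semismooth [3, Proposition 7]. Thus, with $P'$ denoting the directional derivative, as $s\to0$ we have

$$P(z+s)-P(z)=P'(z;s)+o(\|s\|),\qquad P(z+s)-P(z)=Rs+O(\|s\|^2), \tag{2.4}$$

uniformly in $R\in\partial P(z+s)$. This is needed only in Theorem 6.3.

## 3. Construction of the penalty function

Let $L(x,v)\doteq f(x)-\langle v,G(x)\rangle$, where $v=(\lambda,\mu)$. We call $(x,v)$ a *KKT pair*, and $x$ a *KKT point*, if

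$$\nabla_xL(x,v)=0,\qquad v\in D,\qquad G(x)\in D^*,\qquad\langle v,G(x)\rangle=0.$$

The *feasibility measure* $\alpha(x)\doteq\frac12\|P(-G(x))\|^2$ is of class $C^1$ and vanishes exactly on the feasible set. An *infeasible stationary point* is a point where $\nabla\alpha=0$ and $\alpha>0$. The following assumption of [11] is in force from now on.

*Assumption* 3.1. Each feasible $x$ is *nondegenerate*:

$$JG(x)\mathbb R^n+\big(\operatorname{lin}T_{\mathcal K}(g(x))\times\{0\}\big)=\mathbb R^{m+p},$$

where $\operatorname{lin}T_{\mathcal K}$ denotes the largest subspace contained in the tangent cone.

Fix $\zeta_1,\zeta_2>0$. The multiplier estimate $u(x)=(\lambda(x),\mu(x))$ of [11] minimizes $\|F(x,v)\|$ over $v$, where

$$F(x,v)\doteq\big(\nabla_xL(x,v),\ \zeta_1G(x)\circ v,\ \zeta_2\alpha(x)^{1/2}v\big).$$

The mapping $F(x,\cdot)$ is affine, and we denote its linear part by $M(x)$.

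**Proposition 3.2.** *The matrix $M(x)$ is injective for every $x$. The estimate $u$ is well defined and of class $C^1$, and*

$$\|M(x)(v-u(x))\|\le\|F(x,v)\|\qquad\text{for all }x,v. \tag{3.1}$$

*In particular, $v=u(x)$ whenever $(x,v)$ is a KKT pair.*

*Proof.* Let $M(x)v=0$. If $\alpha(x)>0$, then $v=0$. Otherwise $x$ is feasible, $JG(x)^\top v=0$, and $g_i(x)\circ v_i=0$ for each $i$. The space $\operatorname{lin}T_{\mathcal K_i}(g_i(x))$ equals $\{0\}$, $\{Qg_i(x)\}^\perp$, or $\mathbb R^{m_i}$, according as $g_i(x)$ is zero, a nonzero boundary point, or interior. By Lemma 2.1(b), $v_i$ is orthogonal to it in each case. Assumption 3.1 then gives $v=0$.

Hence $u=(M^\top M)^{-1}JG\,\nabla f$. This is of class $C^1$, since $M^\top M$ involves $\alpha$ and not its square root. The residual $F(x,u(x))$ is orthogonal to the range of $M(x)$, so Pythagoras' theorem gives (3.1). Finally, $F$ vanishes at KKT pairs by Lemma 2.1(a). ∎

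For $c>0$, define

$$z_c\doteq u-cG,\qquad v_c\doteq P(z_c),\qquad y_c\doteq\frac{v_c-u}{c},\qquad w_c\doteq f+\frac{\|v_c\|^2-\|u\|^2}{2c}.$$

Then $w_c$ is the penalty function of [11, (3.15)]. Our $y_c$ is the vector of [11, (3.17)] with $h$ appended. Writing $\Lambda(x)\doteq\nabla_xL(x,u(x))$, we obtain by differentiation

$$\nabla w_c(x)=\nabla_xL(x,v_c(x))+Ju(x)^\top y_c(x)=\Lambda(x)+Jz_c(x)^\top y_c(x). \tag{3.2}$$

Limits as $c\to\infty$ can be read off from the $C^1$ function

$$\phi(x,\nu)\doteq\nu f(x)+\tfrac12\|P(\nu u(x)-G(x))\|^2-\tfrac12\nu^2\|u(x)\|^2,$$

which satisfies

$$\phi(\cdot,1/c)=w_c/c,\qquad\phi(\cdot,0)=\alpha. \tag{3.3}$$

**Proposition 3.3.** *Let $c>0$.*

(a) *A point $x$ is a KKT point if and only if $\nabla w_c(x)=0$ and $y_c(x)=0$. In that case, $w_c(x)=f(x)$.*

(b) *If $x$ is feasible, then $w_c(x)\le f(x)$.*

*Proof.* (a) By (2.1), $y_c(x)=0$ means that $(x,u(x))$ satisfies the last three KKT conditions. It also implies $\nabla w_c(x)=\Lambda(x)$ and $w_c(x)=f(x)$. Now use the last assertion of Proposition 3.2.

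(b) At a feasible point, $\|v_c\|=\|P(u-cG)-P(-cG)\|\le\|u\|$. ∎

## 4. Exactness results

All the exactness properties follow from one inequality.

**Theorem 4.1.** *Suppose that $\hat x$ is not an infeasible stationary point. Then there is $\rho>0$ such that, for all $x$ near $\hat x$ and all $c$ above a threshold independent of $x$,*

$$\|\nabla w_c(x)\|\ge\rho\,c\,\|y_c(x)\|. \tag{4.1}$$

*Proof.* Write $y\doteq y_c(x)$ and $v\doteq v_c(x)$, and let $(x,c)\to(\hat x,\infty)$. Both $v/c$ and $y$ tend to $P(-G(\hat x))$, and $\nabla w_c(x)/c\to\nabla\alpha(\hat x)$ by (3.3). This settles the case $\nabla\alpha(\hat x)\ne0$.

In the remaining case $\hat x$ is feasible, so $v/c\to0$. Since $G(x)+y=(v-z_c(x))/c$, relations (2.1) and (2.2) give

$$G(x)\circ v=-y\circ v,\qquad \alpha(x)^{1/2}\le\|P(-G(x))-P(-G(x)-y)\|\le\|y\|.$$

Choose $\rho>0$ such that $\|M(x)a\|\ge2\rho\|a\|$ for all $a$ and all $x$ near $\hat x$. As $v-u(x)=cy$, it follows from (3.1) and (3.2) that

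$$2\rho c\|y\|\le\|F(x,v)\|\le\|\nabla w_c(x)\|+\Big[\|Ju(x)\|+(2\zeta_1+\zeta_2)\|v\|\Big]\|y\|.$$

The bracket is $o(c)$, and hence eventually at most $\rho c$. ∎

The next corollary gives [11, Theorems 4.4 and 4.10], stated for the convergent subsequence.

**Corollary 4.2.** *Let $c_k\to\infty$, $x^k\to\hat x$, and $\nabla w_{c_k}(x^k)=0$. Unless $\hat x$ is an infeasible stationary point, the following hold for all large $k$:*

(a) *$(x^k,u(x^k))$ is a KKT pair;*

(b) *if $x^k$ is a local minimizer of $w_{c_k}$, then it is a local solution of* (SOCP).

*Proof.* By (4.1), $y_{c_k}(x^k)=0$ for large $k$, so Proposition 3.3 gives (a). In case (b), it also gives $f(x^k)=w_{c_k}(x^k)\le w_{c_k}(x)\le f(x)$ for feasible $x$ near $x^k$. ∎

We also recover [11, Proposition 4.9], whose proof likewise presupposes that $w_c$ attains its minimum.

**Corollary 4.3.** *Suppose that* (SOCP) *is feasible and that, for large $c$, the sets $\operatorname{argmin}w_c$ are nonempty and lie in a common bounded set. Then $\operatorname{argmin}w_c$ is the set of global solutions of* (SOCP) *for all large $c$.*

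*Proof.* Let $\tilde x$ be feasible. If $c_k\to\infty$ and minimizers $x^k$ of $w_{c_k}$ converge to $\hat x$, then

$$\alpha(\hat x)=\lim w_{c_k}(x^k)/c_k\le\lim f(\tilde x)/c_k=0.$$

By Corollary 4.2 and boundedness, every $x\in\operatorname{argmin}w_c$ is therefore a KKT point once $c$ is large. Thus $f(x)=w_c(x)\le w_c(\tilde x)\le f(\tilde x)$ for every feasible $\tilde x$, and $x$ solves (SOCP). If $\tilde x$ is also a solution, then equality holds throughout, so $\tilde x$ minimizes $w_c$. ∎

## 5. Generalized Newton method

Let $\mathcal V_c(x)$ be the set of matrices

$$V=J\Lambda+\frac1cJz_c^\top(R\,Jz_c-Ju)=\nabla^2_{xx}L(x,u(x))+\frac1c\big(Jz_c^\top R\,Jz_c-Ju^\top Ju\big), \tag{5.1}$$

where $R\in\partial P(z_c(x))$ and all Jacobians are evaluated at $x$. The two expressions agree because $J\Lambda=\nabla^2_{xx}L-JG^\top Ju$ and $Jz_c=Ju-cJG$. For $R\in\partial_BP(z_c(x))$, these are the Newton matrices proposed in [11, (5.3)]. We first relate them to the generalized Jacobian of $\nabla w_c$.

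**Proposition 5.1.** *Suppose that the data have locally Lipschitz Hessians. Then $Jz_c$ and $\nabla w_c$ are locally Lipschitz. For each $W\in\partial\nabla w_c(x)$ and $d\in\mathbb R^n$, there is $V\in\mathcal V_c(x)$ with*

$$\|Wd-Vd\|\le\ell\,\|y_c(x)\|\,\|d\|,$$

*where $\ell$ is a Lipschitz constant of $Jz_c$ near $x$.*

*Proof.* The first claim follows from the formula for $u$ and from (3.2). Apply (2.3), which includes the sum and product rules, to $\nabla w_c=\Lambda+Jz_c^\top y_c$ and to $y_c=(P(z_c)-u)/c$. This gives

$$Wd=J\Lambda\,d+\tfrac1cJz_c^\top(R\,Jz_c-Ju)d+E^\top y_c(x)$$

for some $R\in\partial P(z_c(x))$ and $E\in\partial(Jz_c)(x)d$. Finally, $\|E\|\le\ell\|d\|$. ∎

Now fix a KKT pair $(x^*,u^*)$, with $u^*=(\lambda^*,\mu^*)$, and put

$$g_i^*\doteq g_i(x^*),\qquad A\doteq JG(x^*),\qquad B\doteq Ju(x^*),\qquad C\doteq\nabla^2_{xx}L(x^*,u^*).$$

Let $I$ be the set of indices for which both $g_i^*$ and $\lambda_i^*$ are nonzero. For $i\in I$, Lemma 2.1 shows that both vectors lie on the boundary of $\mathcal K_i$ and that $\lambda_i^*=\kappa_iQg_i^*$, with $\kappa_i\doteq\lambda^*_{i0}/g^*_{i0}>0$. Define a subspace and a quadratic form by

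$$S\doteq\left\{t\in\mathbb R^{m+p}:\ \begin{array}{ll}t_h=0,&\\ t_i=0&\text{if }g_i^*=0,\ \lambda_i^*\in\operatorname{int}\mathcal K_i,\\ t_i\in\mathbb R\,Q\lambda_i^*&\text{if }g_i^*=0,\ \lambda_i^*\in\operatorname{bd}\mathcal K_i\setminus\{0\},\\ \langle t_i,\lambda_i^*\rangle=0&\text{if }i\in I\end{array}\right\},$$

$$\mathcal H(t)\doteq\sum_{i\in I}\kappa_i\big(\|\bar t_i\|^2-t_{i0}^2\big).$$

In this notation, the *strong second-order sufficient condition* of [2] and [11, Assumption 5.6] reads as follows.

*Assumption* 5.2. There is $\eta_0>0$ such that $\langle Cd,d\rangle+\mathcal H(Ad)\ge\eta_0\|d\|^2$ whenever $Ad\in S$.

Both $S$ and $\mathcal H$ come directly from the linearized complementarity equation.

**Lemma 5.3.** *Let $q,t\in\mathbb R^{m+p}$ satisfy $t_h=0$ and, for every $i$,*

$$\langle q_i,t_i\rangle\ge0,\qquad g_i^*\circ q_i=\lambda_i^*\circ t_i.$$

*Then $t\in S$ and $\langle q,t\rangle\ge\mathcal H(t)$.*

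*Proof.* If $g_i^*=0\ne\lambda_i^*$, then $\lambda_i^*\circ t_i=0$, and Lemma 2.1(b) gives the required condition on $t_i$.

Let $i\in I$, and omit the index and the asterisks. Since $\lambda\circ\lambda=2\lambda_0\lambda$ and $g\circ\lambda=0$,

$$2\lambda_0\langle\lambda,t\rangle=\langle\lambda,\lambda\circ t\rangle=\langle\lambda,g\circ q\rangle=\langle g\circ\lambda,q\rangle=0.$$

This is the remaining condition in $S$, and it can be written as $\langle\bar g,\bar t\rangle=g_0t_0$. The vector part of $g\circ q=\lambda\circ t$ is

$$g_0\bar q+q_0\bar g=\kappa(g_0\bar t-t_0\bar g).$$

Taking the inner product with $\bar t/g_0$ yields $\langle q,t\rangle=\kappa(\|\bar t\|^2-t_0^2)$.

Now sum over $I$. The blocks outside $I$ contribute nonnegative terms to the full inner product. ∎

The following theorem gives [11, Theorem 5.7], with a lower bound that is uniform in $c$.

**Theorem 5.4.** *Let Assumption* 5.2 *hold, and let $0<\eta<\eta_0$. There is $\bar c>0$ such that*

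$$\langle Vd,d\rangle\ge\eta\|d\|^2\qquad\text{for all }c\ge\bar c,\ V\in\mathcal V_c(x^*),\ d\in\mathbb R^n.$$

*If the data have locally Lipschitz Hessians, the same bound holds for all matrices in $\partial\nabla w_c(x^*)$, and hence in $\partial_B\nabla w_c(x^*)$.*

*Proof.* Let $V$ correspond to $R$ in (5.1), and put

$$s\doteq cAd-Bd,\qquad q\doteq Rs,\qquad t\doteq(s-q)/c.$$

At $z=z_c(x^*)$ we have $P(z)=u^*$ and $P(z)-z=cG(x^*)$. By Lemma 2.2, the pair $q,t$ satisfies the hypotheses of Lemma 5.3. Thus $t\in S$ and $\langle q,t\rangle\ge\mathcal H(t)$. Using $s=q+ct$ and $q=c(Ad-t)-Bd$, we obtain

$$\begin{aligned}\langle Vd,d\rangle&=\langle Cd,d\rangle+\langle q,t\rangle+\frac{\|q\|^2-\|Bd\|^2}{c}\\ &\ge\langle Cd,d\rangle+\mathcal H(t)-2\langle Ad-t,Bd\rangle+c\|Ad-t\|^2.\end{aligned}$$

Consider on $\mathbb R^n\times S$ the quadratic form

$$\Theta(d,t)\doteq\langle Cd,d\rangle+\mathcal H(t)-2\langle Ad-t,Bd\rangle-\eta\|d\|^2.$$

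It depends on neither $c$ nor $R$. By Assumption 5.2, it is positive definite on the kernel of $(d,t)\mapsto Ad-t$. Lemma 2.3 now proves the first assertion. The second follows from Proposition 5.1, because $y_c(x^*)=0$. ∎

## 6. The algorithm

For $\theta=0$, the method below is [11, Algorithm 6.5], apart from the stopping rule and a provision for unsolvable Newton equations.

**Algorithm 6.1.**

1. Take $x^0\in\mathbb R^n$, $c_0,\gamma>0$, $\tau>1$, $\beta,\varepsilon,\varepsilon'\in(0,1)$, $\sigma\in(0,1/2)$, $\theta\ge0$, and $k\doteq0$.
2. While $\|\nabla w_{c_k}(x^k)\|^2<c_k^{-\gamma}\|y_{c_k}(x^k)\|^2$, multiply $c_k$ by $\tau$.
3. Put $b^k\doteq\nabla w_{c_k}(x^k)$. Stop if $b^k=0$.
4. Select a matrix $W_k$ and a solution $d^k$ of $W_kd=-b^k$. If there is no solution, put $d^k\doteq-b^k$.
5. If $w_{c_k}(x^k+d^k)<w_{c_k}(x^k)-\theta\|b^k\|^3$, put $t_k\doteq1$ and go to step 8.
6. Replace $d^k$ by $-b^k$ unless $\langle b^k,d^k\rangle\le-\varepsilon\|b^k\|\|d^k\|$ and $\|d^k\|\ge\varepsilon'\|b^k\|$.
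7. Let $t_k$ be the first $t\in\{1,\beta,\beta^2,\dots\}$ with $w_{c_k}(x^k+td^k)\le w_{c_k}(x^k)+\sigma t\langle b^k,d^k\rangle$.
8. Put $x^{k+1}\doteq x^k+t_kd^k$ and $c_{k+1}\doteq c_k$, increase $k$ by one, and return to step 2.

By Theorem 4.1, step 2 never increases a sufficiently large parameter near a point that is not an infeasible stationary point. In particular, the loop is finite unless $x^k$ is an infeasible stationary point. A stop in step 3 occurs only at a KKT point. Below, $c_k$ denotes the value on leaving step 2.

**Theorem 6.2.** *Let $\theta>0$, and let $\{x^k\}$ be infinite and bounded. Then either $c_k$ is eventually constant and every accumulation point is a KKT point, or $c_k\to\infty$ and every accumulation point is an infeasible stationary point.*

*Proof.* The numbers $\nu_k\doteq1/c_k$ decrease to some $\hat\nu\ge0$. Put $\phi_k\doteq\phi(\cdot,\nu_k)=w_{c_k}/c_k$ and $\Delta_k\doteq\phi_k(x^k)-\phi_k(x^{k+1})\ge0$. Let $\ell$ be a Lipschitz constant of $\phi$ on $X\times[0,\nu_0]$, where $X$ is a ball containing the iterates. The bounded sequence $\phi_k(x^k)+\ell\nu_k$ decreases by at least $\Delta_k$ at iteration $k$. Hence $\Delta_k\to0$, and $\phi(\cdot,\hat\nu)$ takes the same value at all accumulation points.

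Suppose that $x^k\to\hat x$ along a subsequence, with $\nabla_x\phi(\hat x,\hat\nu)\ne0$. For large $k$ in this subsequence, $\nu_k\|b^k\|$ and $\|b^k\|$ are bounded away from zero. If step 5 accepts, then $\Delta_k\ge\theta\nu_k\|b^k\|^3$. Otherwise, the final direction satisfies both inequalities of step 6. By continuity of $\nabla_x\phi$, there is $\delta>0$, independent of large $k$, such that

$$\|\nabla\phi_k(x)-\nabla\phi_k(x^k)\|\le(1-\sigma)\varepsilon\nu_k\|b^k\|\qquad\text{if }\|x-x^k\|\le\delta.$$

By the mean value theorem, the test in step 7 then holds whenever $t\|d^k\|\le\delta$. Therefore

$$\Delta_k\ge\sigma\varepsilon\nu_k\|b^k\|\min\{\beta\delta,\ \varepsilon'\|b^k\|\}.$$

Both bounds contradict $\Delta_k\to0$. So every accumulation point is stationary for $\phi(\cdot,\hat\nu)$.

If $\hat\nu>0$, then $c_k$ is eventually a constant $c$. Step 2 forces $y_c=0$ at each accumulation point, and Proposition 3.3 applies.

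If $\hat\nu=0$, then all accumulation points are stationary for $\alpha$ and share one value of $\alpha$. The iterates at which the parameter is increased have an accumulation point, which is infeasible by Theorem 4.1. The common value is therefore positive. ∎

For the rate of convergence, we require of the matrices that

$$\max_{\|d\|=1}\operatorname{dist}\big(W_kd,\ \mathcal V_c(x^k)d\big)\to0. \tag{6.1}$$

This is trivial for $W_k\in\mathcal V_c(x^k)$. If the Hessians are locally Lipschitz and $x^k$ tends to a KKT point, Proposition 5.1 shows that (6.1) also follows from the condition $\operatorname{dist}(W_k,\partial_B\nabla w_c(x^k))\to0$ of [11, (6.2)].

**Theorem 6.3.** *Let $\theta\ge0$, and let $\{x^k\}$ be infinite and converge to a KKT point $x^*$ satisfying Assumption* 5.2. *Then $c_k$ is eventually a constant $c$. Suppose that $c\ge\bar c$, with $\bar c$ from Theorem* 5.4, *and that* (6.1) *holds. Then, for all large $k$, the Newton step is accepted in step* 5 *and satisfies the test of step* 7 *with $t=1$. Moreover, $x^k\to x^*$ superlinearly.*

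*Proof.* Since $x^*$ is feasible, $c_k$ is eventually constant by Theorem 4.1. Put $e^k\doteq x^k-x^*$. The mapping $\mathcal V_c$ is locally bounded and has closed graph. By Theorem 5.4 and (6.1), the matrices $W_k$ are therefore bounded and satisfy $\langle W_kd,d\rangle\ge\frac\eta2\|d\|^2$ for large $k$.

Choose $V_k\in\mathcal V_c(x^k)$ with $W_ke^k=V_ke^k+o(\|e^k\|)$, and let $R_k$ be the corresponding matrix in (5.1). Since $\Lambda$ and $y_c$ vanish at $x^*$, smoothness and (2.4) give

$$\Lambda(x^k)=J\Lambda(x^k)e^k+o(\|e^k\|),\qquad y_c(x^k)=\tfrac1c\big(R_kJz_c(x^k)-Ju(x^k)\big)e^k+o(\|e^k\|).$$

By (3.2) and (5.1), $b^k=W_ke^k+o(\|e^k\|)$. Hence the Newton direction satisfies

$$e^k+d^k=o(\|e^k\|). \tag{6.2}$$

Similarly, the first expansion in (2.4) gives $\nabla w_c(x^*+e)=\Gamma(e)+o(\|e\|)$ for a continuous, positively homogeneous mapping $\Gamma$. Integrating along a segment, we find

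$$w_c(x^*+e)=w_c(x^*)+\tfrac12\langle\Gamma(e),e\rangle+o(\|e\|^2).$$

Apply this to $e^k+d^k$ and to $e^k$, and use (6.2). The result is

$$w_c(x^k+d^k)-w_c(x^k)=\tfrac12\langle b^k,d^k\rangle+o(\|d^k\|^2).$$

Here $\langle b^k,d^k\rangle\le-\frac\eta2\|d^k\|^2$, $\|b^k\|^3=o(\|d^k\|^2)$, and $\sigma<\frac12$. Both tests thus hold for large $k$, and (6.2) becomes $e^{k+1}=o(\|e^k\|)$. ∎

If the Hessians are locally Lipschitz and $W_k$ belongs to $\mathcal V_c(x^k)$ or to $\partial\nabla w_c(x^k)$, then all errors leading to (6.2) are $O(\|e^k\|^2)$. In that case the rate is quadratic.

## 7. Examples

We now justify the three conditions listed in the introduction. In each example, $g$ is a constant interior point of $\mathcal K$, so the cone constraint contributes nothing to $w_c$. Assumption 3.1 holds throughout.

*Example* 7.1 (smoothness). Let $n=1$, $h(x)=x$, and $f\in C^2$ with $f''(x)=x\sin(x^{-2})$ for $x\ne0$. Assumption 5.2 holds trivially at $x^*=0$. We have

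$$w_c(x)=f(x)-\frac{xf'(x)}{1+\zeta_2^2x^2/2}+\frac c2x^2,\qquad w_c''(x)=\frac2x\cos(x^{-2})+O(1)\quad(x\to0).$$

For every $c$, each real number is a limit of values of $w_c''$ at points tending to $0$. So $C^2$ data do not suffice for the second assertion of Theorem 5.4.

*Example* 7.2 (size of the parameter). Let $n=2$, $f(x)=x_1^2/4+x_2^2/2$, $h(x)=x_2$, and $c_0=1$. Assumption 5.2 holds at $x^*=0$, and

$$w_1(x)=\frac{x_1^2}{4}+\frac{\zeta_2^2x_2^4}{2+\zeta_2^2x_2^2}.$$

On the line $x_2=0$, we have $y_c=0$, so the parameter is never increased. The Newton matrix there is $\operatorname{diag}(1/2,0)$, and $d=(-x_1,1)$ solves the Newton equation. For small $x_1\ne0$, this direction is rejected in steps 5 and 6. The gradient step then gives $x^{k+1}=x^k/2$. So Theorem 6.3 fails without the hypothesis $c\ge\bar c$.

*Example* 7.3 (sufficient decrease). Let $n=1$ and $p=0$, and let $f$ be smooth with $f(x)=\frac15(3|x|+1)^{5/3}$ for $|x|\ge1$. Then $w_c=f$. From $x^0=2$, Newton's method generates $x^k=(-1)^k(1+2^{-k})$. The values $f(x^k)$ strictly decrease, so every step is accepted when $\theta=0$. The accumulation points $\pm1$ are feasible but are not KKT points. So Theorem 6.2 fails for $\theta=0$.

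## 8. Conclusions

Under nondegeneracy, the two main theorems of [11] follow from the complementarity identity of the projection. The identity and a least squares comparison give exactness. Its derivative and the Finsler–Debreu lemma give positive definiteness for large parameters under the strong second-order sufficient condition. Global and superlinear convergence then follow under the hypotheses of Theorems 6.2 and 6.3.
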